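\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Vs}{V^{\mathrm{side}}}
\newcommand{\Vn}{V^{\mathrm{none}}}
\newcommand{\Vl}{V^{\mathrm{lin}}}
\newcommand{\Jl}{J^{\mathrm{lin}}}
\allowdisplaybreaks

\begin{document}
\title{The Value of Side Information in Distributionally Robust Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributionally robust partially observable Markov decision process (DR-POMDP) of Nakao, Jiang and Shen, the decision maker learns after each period which transition-observation probabilities were realized. We study how much the normalized worst-case discounted reward drops when this side information is withdrawn and randomized policies are allowed. The ambiguity sets may couple the states. We assume that their means form a compact convex set whose point masses are admissible, as under convex moment bounds. First, the drop is at most $30L^2$, where $L$ measures in total variation the influence of nature on the trajectory, and the exponent cannot be improved. Second, we consider uniformly mixing models in which a norm of the deviation from a positive nominal kernel has $q$th moment at most $c^q$. For every norm, every $q\ge1$ and small $c$, we determine the largest drop over this class up to constant factors, uniformly in discount factors of at least $1/2$. It is governed by a modulus of smoothness, and it is either zero or of order between $c^3$ and $c^2$. When nonzero, it has order $c^2$ for polyhedral norms. It has order $c^{1+\min\{q,2\}}$ for full-dimensional ellipsoidal norms. Third, in uniformly mixing models, the drop is exactly zero if the second moment is penalized at a sufficiently high rate, which does not depend on the discount factor.
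\end{abstract}

\section{Introduction}\label{sec:intro}
In a partially observable Markov decision process (POMDP), a decision maker (DM) controls a system that she sees only through noisy observations. She summarizes the past by a belief over the hidden states and updates it by Bayes' rule. The update requires the transition-observation probabilities, which we call the \emph{kernel}. If the kernel is uncertain, so is the belief.

Nakao, Jiang and Shen \cite{NJS} resolve this difficulty with side information. In their DR-POMDP, nature selects a distribution of the kernel from a moment-based ambiguity set, and the realized kernel is disclosed at the end of the period. The belief is then known and a Bellman equation holds. They acknowledge that the disclosure is restrictive, give numerical evidence that noise in it does little harm, and leave the model without it for future research.

Their ambiguity sets are also rectangular: each state has its own independent uncertainty. Yet the sources of uncertainty that they describe, such as humidity in an epidemic, affect all states at once. With such coupled sets, withdrawing the side information changes the nature of the problem. Nature remembers the past kernels and therefore has a better belief than the DM, who must now reason about a distribution over beliefs. It is not clear what the Bellman equation of \cite{NJS} says about this game.

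In this paper, we show that it gives the value of the game up to an error of higher order than the ambiguity itself, and we identify that order. Let $G$ be the loss in normalized worst-case reward when the side information is withdrawn and the DM may randomize. Rewards lie in $[0,1]$, and the ambiguity sets satisfy the convexity condition of Assumption~\ref{as:mean}.
\begin{enumerate}
\item With no further assumption, $G\le 30L^2$, where $L$ is the influence of nature defined in Section~\ref{sec:square} (Theorem~\ref{thm:square}). For contamination sets we find the supremum of $G$ exactly (Proposition~\ref{prop:contam}).
\item For uniformly mixing models with a moment bound of order $q$ and small radius $c$, we give matching bounds on the largest $G$ for \emph{every} norm (Theorem~\ref{thm:order}). The constants depend on the norm and the mixing parameter, but not on the discount factor $\beta\ge1/2$. With a full-dimensional ellipsoidal norm, the order is $c^2$ under a first-moment bound and $c^3$ under a second-moment bound, although the two ambiguity sets have the same means. No norm gives $o(c^3)$ unless it gives zero.
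\item For uniformly mixing models with a sufficiently large quadratic penalty in place of the moment bound, $G=0$ for every convex support (Theorem~\ref{thm:penalty}).
\end{enumerate}
A DM can ignore unreliable reports, so the upper bounds also cover noisy or late reports of the kernel. The lower bounds concern the worst model in a class. Our results are about optimal values, and we do not claim efficient algorithms.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:problem} defines the model. Section~\ref{sec:general} treats general ambiguity sets, Section~\ref{sec:moment} treats moment bounds, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix.

\section{Literature Review}\label{sec:lit}
Ref.\ \cite{Osogami} proves that the value function of a robust POMDP with rectangular convex uncertainty is convex, and \cite{NJS} extends this to moment-based ambiguity. Ref.\ \cite{RS} studies undisclosed kernels through sets of beliefs. Ref.\ \cite{Bovy} gives a game semantics for robust POMDPs and shows that their values depend on the assumptions made about nature. Ref.\ \cite{Latha} gives reductions in both directions between rectangular polytopic models and partially observable stochastic games. For one-sided games, \cite{Horak} shows that the value satisfies a recursion on beliefs even though the informed player's moves are hidden. That side information is worthless in the rectangular case is essentially a consequence of this theory, and we do not claim it as new. To our knowledge, the size of the loss for coupled sets has not been determined.

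For fully observed models, \cite{WKR} shows that non-rectangular uncertainty is computationally hard, and \cite{MMX} obtains a tractable coupled model by letting the DM observe past deviations. The condition in our Proposition~\ref{prop:zero} is a form of the simultaneous solvability property of \cite{GSW}.

Several of our tools have earlier sources. Ref.\ \cite{AE} bounds duality gaps by a measure of nonconvexity. The linearization in Theorem~\ref{thm:square} parallels the policy surrogate of \cite{KL}, whose error is bounded through one-step distances; we bound it through whole trajectories. For a single decision, \cite{DG}, following \cite{RadnerStiglitz}, shows that the value of a little information depends on whether the value function has a kink or is smoothly curved. Theorem~\ref{thm:order} reduces the dynamic game to this effect, applied to \emph{nature's} decision. Our modulus adapts the modulus of smoothness of a normed space \cite{Lindenstrauss}. The filter estimates use Hilbert's metric \cite{Birkhoff,LO}. Related mixing conditions are used in \cite{CLSZ} for games with symmetric information.

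\section{Problem Description}\label{sec:problem}
The sets $\cS$, $\mathcal A$ and $\cZ$ of states, actions and observations are finite, with $|\cS|\ge2$. A kernel $p$ has one row $p_s\in\Delta(\cS\times\cZ)$ for each state. For a belief $b\in\Delta(\cS)$, we write $bp=\sum_s b_sp_s$. The initial state has a known distribution $b^1$. Period $t$ proceeds as follows.
\begin{enumerate}
\item The DM selects $a^t$. She earns an unobserved reward $r^t\in[0,1]$, a known function of $t$, $a^t$, the state $s^t$ and the latest observation.
\item Nature selects a distribution $\mu^t$ of kernels from the ambiguity set $\cD_{a^t}$. It knows $a^t$ and all past actions, observations and kernels, but not the states.
\item A kernel $p^t$ is drawn from $\mu^t$, and $(s^{t+1},z^t)$ is drawn from $p^t_{s^t}$.
\end{enumerate}
The ambiguity sets may depend on $t$, which we suppress, and need not be products over states. To avoid questions of measurability, all distributions of kernels have finite support.

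\begin{assumption}\label{as:mean}
For each action $a$, the set $\cP_a$ of means of the distributions in $\cD_a$ is nonempty, compact and convex, and $\cD_a$ contains the point mass at every $p\in\cP_a$.
\end{assumption}
By Jensen's inequality, this holds when $\cD_a$ is defined by a closed convex support and upper bounds on expectations of continuous convex functions. It holds for the mean absolute deviation sets of \cite{NJS}. We impose it throughout.

For $\beta\in(0,1)$, a policy $\pi$ of the DM and a policy $\gamma$ of nature, let
\[
J(\pi,\gamma)=(1-\beta)\,\E\sum_{t\ge1}\beta^{t-1}r^t .
\]
Let $\Vs$ be $\sup_\pi\inf_\gamma J$ when the DM sees past actions, observations and kernels. Let $\Vn$ be the same quantity when she sees only the history $h^t$ of past actions and observations. She may randomize in both cases. The \emph{value of side information} is
\[
G=\Vs-\Vn\ge0 .
\]

By the dynamic programming argument of \cite[Proposition 1 and Theorem 2]{NJS}, which does not use rectangularity over states, $\Vs=(1-\beta)W_1(b^1)$, where $W$ is the bounded solution of
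\begin{equation}\label{eq:bellman}
W_t(b)=\max_{a}\Big\{b^\top r_a+\beta\inf_{\mu\in\cD_a}\E_{p\sim\mu}F_{t+1}(bp)\Big\},
\qquad
F_t(w)=\sum_z w(z)\,W_t\big(w(\cdot\mid z)\big).
\end{equation}
Here $r_a$ is the current vector of rewards, and $w(z)$ and $w(\cdot\mid z)$ are the marginal and conditional of $w\in\Delta(\cS\times\cZ)$. The function $W_t$ also depends on the latest observation, which is $z$ in the definition of $F_t$.

\begin{remark}
Without randomization or Assumption~\ref{as:mean}, the loss can be of first order. Suppose the DM guesses a hidden bit that equals one with probability $1/2+x$. If nature chooses $x\in[-c,c]$, she can guarantee $1/2$ by seeing $x$, but a deterministic uninformed guess guarantees only $1/2-c$. If instead $x=\pm c$ with equal probabilities is the only admissible distribution, seeing $x$ raises her success probability from $1/2$ to $1/2+c$.
\end{remark}

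\section{Side Information under General Ambiguity Sets}\label{sec:general}

\subsection{Comparison with the Bellman Equation}
Fix a finite mixture $\gamma$ of nature's policies. Let $y^t$ be nature's belief, which is the Bayes filter computed with the realized kernels. A DM who knows $\gamma$ but has no side information can compute
\[
b^t=\E[y^t\mid h^t],\qquad w^t=\E[y^tp^t\mid h^t,a^t].
\]
These are her conditional distributions of $s^t$ and of $(s^{t+1},z^t)$, so $b^{t+1}=w^t(\cdot\mid z^t)$. Let $\pi_\gamma$ be the deterministic policy that plays a maximizer of \eqref{eq:bellman} at $b^t$.

\begin{proposition}\label{prop:compare}
Let $e_t=\inf_{m\in\cP_{a^t}}F_{t+1}(b^tm)-F_{t+1}(w^t)$. With expectations taken under $(\pi_\gamma,\gamma)$,
\[
G\le\sup_\gamma\ (1-\beta)\sum_{t\ge1}\beta^t\,\E e_t .
\]
\end{proposition}
\begin{proof}
Point masses on $\cP_{a^t}$ are admissible, so \eqref{eq:bellman} gives
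\[
W_t(b^t)\le \E\big[r^t+\beta W_{t+1}(b^{t+1})\mid h^t\big]+\beta e_t .
\]
Multiplying by $(1-\beta)\beta^{t-1}$, taking expectations and summing yields
$J(\pi_\gamma,\gamma)\ge\Vs-(1-\beta)\sum_t\beta^t\E e_t$.

It remains to see that $\Vn=\inf_\gamma\sup_\pi J$, with $\gamma$ ranging over finite mixtures. If the game is cut off after $T$ periods, the DM has finitely many deterministic policies and perfect recall. The minimax theorem and Kuhn's theorem then give the equality. The cutoff changes $J$ by at most $\beta^T$, and we let $T\to\infty$.
\end{proof}

\begin{proposition}\label{prop:zero}
Suppose that $b\mapsto\min_{p\in\cP_a}\alpha^\top(bp)$ is affine on $\Delta(\cS)$ for every $a$ and every $\alpha\in\mathbb R^{\cS\times\cZ}$. Then $G=0$.
\end{proposition}
\begin{proof}
For every $\alpha$,
\[
\alpha^\top w^t\ge\E\Big[\min_{p\in\cP_{a^t}}\alpha^\top(y^tp)\Bigm| h^t\Big]=\min_{p\in\cP_{a^t}}\alpha^\top(b^tp).
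\]
By separation, $w^t$ belongs to the compact convex set $b^t\cP_{a^t}$. Hence $e_t\le0$.
\end{proof}
The hypothesis holds when $\cP_a$ is a product over states. In particular, the mean absolute deviation model of \cite{NJS} has the same value with and without side information.

\subsection{A Quadratic Bound}\label{sec:square}
Let $N$ be an independent stopping period with $\Pr(N=t)=(1-\beta)\beta^{t-1}$. Then $J=\E r^N$, and $N-1$ transitions take place. Fix nominal kernels $\bar p_a\in\cP_a$.

Consider a policy $\pi$ without side information and a policy $\gamma$. A \emph{node} is a complete record of play, states included, at a moment when $\mu^t$ has been selected and a transition is about to occur. A \emph{switch} $\sigma$ assigns 0 or 1 to every node. The kernel $p^t$ is drawn and shown to nature in both cases, but the transition uses $p^t$ if $\sigma=1$ and $\bar p_{a^t}$ if $\sigma=0$.

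The \emph{influence} $L$ is the supremum of the total variation distance between the laws of the remaining record under two switches, starting from the same node. The supremum is over $\pi$, $\gamma$, the node and the switches. If the hypotheses below hold for all $a$, $s$ and $\mu\in\cD_a$, then
\begin{align*}
\E_\mu \mathrm{TV}(p_s,\bar p_{as})\le c\quad&\Longrightarrow\quad L\le c/(1-\beta),\\
\E_\mu \mathrm{KL}(p_s\,\|\,\bar p_{as})\le c^2\quad&\Longrightarrow\quad L\le c\sqrt{2/(1-\beta)} .
\end{align*}
The first bound follows by coupling the transitions one at a time. The second follows by comparing each switch with $\sigma\equiv0$, using the chain rule and Pinsker's inequality.

A \emph{plan} $\theta$ assigns a kernel $\theta(h,a)\in\cP_a$ to every history and action. Plans are policies of nature by Assumption~\ref{as:mean}. Let $\bar\theta$ be the nominal plan, and let $\theta^{(t)}$ follow $\theta$ in period $t$ and $\bar\theta$ otherwise. Define
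\[
\Jl(\pi,\theta)=J(\pi,\bar\theta)+\sum_{t\ge1}\big[J(\pi,\theta^{(t)})-J(\pi,\bar\theta)\big].
\]
We represent $\pi$ by the products of its action probabilities along histories. Policies and plans then form compact convex sets in the product topology. The $t$th term is at most $\beta^t$ in absolute value, so $\Jl$ is continuous, and it is affine in each argument. By the minimax theorem \cite{Sion}, it has a saddle point $(\pi^*,\theta^*)$. Its value $\Vl$ depends on the ambiguity sets only through their means.

\begin{theorem}\label{thm:square}
Under Assumption~\ref{as:mean}, $G\le30L^2$. If $L\le1/30$, then more precisely
\[
\Vl-15L^2\ \le\ \inf_\gamma J(\pi^*,\gamma)\ \le\ \Vn\ \le\ \Vs\ \le\ \Vl+15L^2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. The constant does not depend on the numbers of states, actions or observations, or on $\beta$. The next result shows that the square is the correct order.

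\begin{proposition}\label{prop:contam}
Let $c\in(0,1)$. Suppose $\cD_a$ consists of all distributions on $\{(1-c)p^\circ_a+cp': p'\in\mathcal Q_a\}$, where $p^\circ_a$ is a kernel and $\mathcal Q_a$ is a compact convex set of kernels. The supremum of $G$ over all such models is
\[
\ell^2,\qquad\text{where }\ \ell=\frac{\beta c}{1-\beta+\beta c}.
\]
\end{proposition}
\begin{proof}
View each transition as following $p'$ with probability $c$, which we call a \emph{strike}, and $p^\circ_a$ otherwise. Before stopping, there is at least one strike with probability $\ell$, and there are at least two with probability $\ell^2$.

Let $J'$ be the expectation of $r^N$ times the indicator of at most one strike. Then $J'\le J\le J'+\ell^2$. On plans, $J'$ is continuous and affine in each argument, so it has a saddle point, with value $V'$. Against any $\gamma$, the states up to the first strike are conditionally independent of nature's draws given the DM's history. Thus $J'(\pi,\gamma)=J'(\pi,\theta)$ for the plan $\theta$ of conditional means, and $\Vn\ge V'$. Against a fixed plan, side information is a function of the history, so $\Vs\le V'+\ell^2$. Hence $G\le\ell^2$.

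For the converse, take a single observation and labels $i\in\{1,\dots,n^2\}$. The states are \emph{start}, a \emph{new} and an \emph{old} copy of each label, and the absorbing states \emph{safe} and \emph{lost}. Play begins at start. The reward is 0 in lost and 1 elsewhere. An action is a set $B$ of $n$ labels, and a strike kernel is indexed by a distribution $x$ on labels. The transitions are as follows.
\begin{itemize}
\item Start moves on a strike to a new label drawn from $x$, and otherwise stays.
\item A new label in $B$ moves to safe.
\item Every other copy of label $i$ moves on a strike to lost with probability $x_i$ and to safe with probability $1-x_i$. Without a strike it moves to the old copy of $i$.
\end{itemize}
Without side information, nature picks one label uniformly and always concentrates $x$ on it. The relevant set $B$ contains it with probability $1/n$, so $\Vn\le1-\ell^2(1-1/n)$.

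With side information, the DM takes $B$ to be the $n$ most likely labels of the last $x$. The choices of both players are independent of the strikes and the hidden label. If the first two strikes use $x$ and $x'$, they lead to lost with probability $\sum_{i\notin B}x_ix'_i\le1/n$. Thus $\Vs\ge1-\ell^2/n$ and $G\ge\ell^2(1-2/n)$.
\end{proof}
Coupling until the first strike gives $L\le\ell/\beta$ in these models. The best constant in the bound $G\le30L^2$ therefore lies between 1 and 30.

\section{Side Information under Moment Bounds}\label{sec:moment}
Theorem~\ref{thm:square} can become uninformative as $\beta\to1$, and it does not distinguish between shapes of ambiguity sets. For mixing models we now remove both limitations.

\subsection{Models and Modulus of Smoothness}
Fix $\cS$, $\cZ$ and $0<\kappa\le1/(4|\cS||\cZ|)$. A kernel is \emph{$\kappa$-mixing} if $p_s\ge\kappa p_{\tilde s}$ entrywise for all states $s,\tilde s$. Every kernel with entries at least $\kappa$ is $\kappa$-mixing.

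Let $\mathcal E$ be a nonzero subspace of the $\cS\times(\cS\times\cZ)$ matrices with zero row sums. For instance, $\mathcal E$ may be spanned by the effects of a few exogenous factors. Let $\|\cdot\|$ be any norm on $\mathcal E$, scaled so that it dominates the largest absolute entry $\|\cdot\|_\infty$.

For $q\in[1,\infty]$ and $0<c\le\kappa$, let $\mathcal M_q(c)$ be the class of models in which every action, in every period, is of one of two types. Either it has a known $\kappa$-mixing kernel, or it has a nominal kernel $\bar p_a$ with entries at least $2\kappa$ and the ambiguity set
\begin{equation}\label{eq:moment}
\cD_a=\Big\{\mu:\ \mu\big(p-\bar p_a\in\mathcal E,\ p\ge\kappa\big)=1,\quad \big(\E_\mu\|p-\bar p_a\|^q\big)^{1/q}\le c\Big\}.
\end{equation}
For $q=\infty$, the last condition means $\|p-\bar p_a\|\le c$ almost surely. For every $q$, the set of means is $\cP_a=\{\bar p_a+c\xi:\xi\in\mathcal E,\ \|\xi\|\le1\}$.

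For $\alpha\in[-1,1]^{\cS\times\cZ}$, define the concave function
\[
f_\alpha(b)=\min\{\alpha^\top(b\xi):\ \xi\in\mathcal E,\ \|\xi\|\le1\}.
\]
With $\odot$ denoting the entrywise product, define for $0\le x\le1/2$
\begin{equation}\label{eq:rho}
\rho(x)=\max\Big\{f_\alpha(b)-\tfrac12f_\alpha\big(b\odot(1+u)\big)-\tfrac12f_\alpha\big(b\odot(1-u)\big)\Big\}.
\end{equation}
The maximum is over $\alpha$, beliefs $b$, and vectors $u$ with $b^\top u=0$ and $\|u\|_\infty\le x$. Thus $c\rho(x)$ is the most that nature can gain in one decision from a symmetric binary signal that changes its belief by a relative amount at most $x$. The function $\rho$ is nondecreasing and depends only on $\mathcal E$ and the norm.

\begin{proposition}\label{prop:rho}
For $0<x\le x'\le1/2$, we have $\rho(x')\le9(x'/x)^2\rho(x)$. Moreover, $\rho(x)=O(x)$, and $\rho\equiv0$ if and only if every $f_\alpha$ is affine on $\Delta(\cS)$.
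\end{proposition}
\begin{proof}
Take a maximizer $(\alpha,b,x'v)$ in \eqref{eq:rho} for $x'$. Let $n=\lceil2x'/x\rceil\le3x'/x$, $\delta=x'/n$ and $\varphi_k=f_\alpha(b\odot(1+k\delta v))$. Then
\[
2\rho(x')=2\varphi_0-\varphi_n-\varphi_{-n}=\sum_{|k|<n}(n-|k|)\,(2\varphi_k-\varphi_{k+1}-\varphi_{k-1}).
\]
The $k$th second difference is twice the expression in \eqref{eq:rho} at the belief $b\odot(1+k\delta v)$, with $u=\delta v/(1+k\delta v)$ entrywise. As $\|u\|_\infty\le2\delta\le x$, it is at most $2\rho(x)$. The weights sum to $n^2$, which proves the first claim.

The second claim holds because the functions $f_\alpha$ are uniformly Lipschitz. If $\rho\equiv0$, each concave $f_\alpha$ is locally affine on every segment in the relative interior of the simplex, and hence affine on the simplex by continuity. The converse is immediate.
\end{proof}

\subsection{The Exact Order}
Let $G_q^*(c,\beta)$ be the supremum of $G$ over $\mathcal M_q(c)$ at discount factor $\beta$. Set
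\[
\bar q=\min\{q,2\},\qquad \Psi_q(c)=\max_{c\le x\le1/2}\ (c/x)^{\bar q}\rho(x).
\]

\begin{theorem}\label{thm:order}
There is a constant $C$, depending only on $\kappa$, $\mathcal E$ and the norm, such that for all $q\in[1,\infty]$, $c\in(0,\kappa]$ and $\beta\in(0,1)$,
\[
\frac{\beta^3}{C}\,c\,\Psi_q(c)\ \le\ G^*_q(c,\beta)\ \le\ C\,c\,\Psi_q(c).
\]
The lower bound is attained by a model with two actions whose data repeat every four periods.
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. The formula has a direct reading for $q\le2$. The moment bound allows a deviation of size $x$ with probability $(c/x)^q$. Such a deviation gives nature a private signal about the state, worth about $c\rho(x)$ at its next move. The theorem says that no use of private information, over any number of periods, does better by more than a constant factor.

\begin{corollary}\label{cor:orders}
The following hold as $c\to0$, uniformly in $\beta\in[1/2,1)$.
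\begin{enumerate}
\item[(i)] If $\rho\equiv0$, then $G_q^*=0$. Otherwise $G_q^*=\Omega(c^3)$ and $G_q^*=O(c^2)$.
\item[(ii)] If $\rho\not\equiv0$, and either $q=1$ or the norm is polyhedral, then $G_q^*=\Theta(c^2)$.
\item[(iii)] If $\mathcal E$ contains all matrices with zero row sums and the norm comes from an inner product, then $G_q^*=\Theta(c^{1+\min\{q,2\}})$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By Proposition~\ref{prop:rho}, $\Psi_q(c)=O(c)$ and $\Psi_q(c)\ge\rho(c)\ge\frac49c^2\rho(1/2)$.

(ii) For $q=1$, take $x=1/2$ in the definition of $\Psi_q$. For a polyhedral norm, some $f_\alpha$ is piecewise linear and not affine. It has a kink along a segment in the relative interior of the simplex, so $\rho(c)=\Omega(c)$.

(iii) Let $\alpha^0$ be $\alpha$ minus its average entry. Then $f_\alpha(b)=-\|U\|_*$, where $U=b\otimes\alpha^0\in\mathcal E$ and $\|\cdot\|_*$ is the dual norm. This norm is strictly convex, so $\rho\not\equiv0$. For $U'=(b\odot u)\otimes\alpha^0$, equivalence of norms gives $\|U'\|_*=O(x)\|U\|_*$. The parallelogram law yields
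\[
\tfrac12\|U+U'\|_*+\tfrac12\|U-U'\|_*\le\sqrt{\|U\|_*^2+\|U'\|_*^2}=\|U\|_*+O(x^2).
\]
With Proposition~\ref{prop:rho}, this gives $\rho(x)=\Theta(x^2)$ and $\Psi_q(c)=\Theta(c^{\bar q})$.
\end{proof}

\begin{remark}
Another way to obtain a Bellman equation is to enlarge $\cP_a$ to the product of its row sets. This lowers nature's one-step minimum by $c\,[f_\alpha(b)-\sum_sb_sf_\alpha(\mathbf e_s)]$, where $\mathbf e_s$ is the point mass at $s$. For suitable $\alpha$ and $b$, this is of first order whenever $\rho\not\equiv0$. In the worst case, assuming rectangularity thus causes a larger error than assuming side information.
\end{remark}

\subsection{Case of a Penalized Second Moment}
Now replace the moment bound by a price. Every action either has a known $\kappa$-mixing kernel, or has a compact convex set $\cP_a$ of kernels with entries at least $\kappa$, on which nature may choose any distribution. In the latter case, $\lambda\|p^t-\bar p_a\|_2^2$ is added to the reward of period $t$, where $\bar p_a\in\cP_a$ and $\|\cdot\|_2$ is the Frobenius norm. The expected penalty enters the minimization in \eqref{eq:bellman}.

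\begin{theorem}\label{thm:penalty}
There is a number $\lambda_0$, depending only on $\kappa$, such that $G=0$ in every such model with $\lambda\ge\lambda_0$, for every $\beta\in(0,1)$.
\end{theorem}
In this regime, the Bellman equation on beliefs gives the exact value of the game without side information, however the sets $\cP_a$ couple the states.

\section{Conclusion}\label{sec:conclusion}
We measured the cost of the side-information assumption in DR-POMDPs whose ambiguity sets may couple the states. Under Assumption~\ref{as:mean} and with randomized policies, it is at most quadratic in the influence of nature. For mixing models with moment bounds, its worst-case order is determined by the order of the moment and by a modulus of smoothness of the norm.

Three questions remain. The policies behind Theorems~\ref{thm:order} and~\ref{thm:penalty} come from the minimax theorem, and it would be useful to extract them directly from a solution of \eqref{eq:bellman}. Our constants grow quickly as $\kappa\to0$, and we have not optimized them. Finally, we do not know whether informative observations can replace mixing in Theorem~\ref{thm:order}.

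\appendix
\section{Stability of Beliefs and Values}\label{app:stability}
For nonzero nonnegative vectors with the same support, Hilbert's projective metric is
\[
d(b,b')=\max_s\ln\frac{b_s}{b'_s}-\min_s\ln\frac{b_s}{b'_s},
\]
with $s$ ranging over the support. It is infinite if the supports differ. For beliefs, $d(b,b')\le x$ implies $e^{-x}b\le b'\le e^xb$, and hence $\|b-b'\|_1\le2x$.

Birkhoff's theorem \cite{Birkhoff} states that a positive matrix whose rows are within distance $x_0$ of each other has an image of diameter at most $x_0$ and contracts $d$ by the factor $\tanh(x_0/4)$. Apply it to the nonzero columns of $(p_s(s',z))_{s,s'}$ for a $\kappa$-mixing kernel $p$. It shows that the posteriors of $b$ and $b'$ after the same observation are within distance
\begin{equation}\label{eq:birkhoff}
\min\{\tau d(b,b'),\,x_0\},\qquad\text{where }\ \tau=\frac{1-\kappa}{1+\kappa},\quad x_0=2\ln\frac1\kappa .
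\end{equation}

\begin{lemma}\label{lem:stable}
The following hold in all models of Section~\ref{sec:moment}, including the penalized ones.
\begin{enumerate}
\item[(a)] Let $y^t$ and $\hat y^t$ be filters with the same initial belief, actions and observations, computed with admissible kernels $p^j$ and $\hat p^j$. Then
\[
d(y^t,\hat y^t)\le X_t:=\frac2\kappa\sum_{j<t}\tau^{t-1-j}\|p^j-\hat p^j\|_\infty .
\]
\item[(b)] There is a constant $\Lambda$, depending only on $\kappa$, such that $|F_t(w)-F_t(w')|\le\Lambda\|w-w'\|_1$ whenever $w,w'\in\Delta(\cS\times\cZ)$ have entries at least $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Either $p^j=\hat p^j$, or both have entries at least $\kappa$. Replacing one by the other therefore moves a posterior by at most $2\|p^j-\hat p^j\|_\infty/\kappa$. Combine this with \eqref{eq:birkhoff} and use induction.

(b) Let $D<\infty$ be the supremum over $t$ of the oscillation of $W_t$ over all beliefs and latest observations. Let $\omega(x)\le D$ be the supremum of $|W_t(b)-W_t(b')|$ over $t$ and over pairs with $d(b,b')\le x$ and the same latest observation.

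Compare \eqref{eq:bellman} at such a pair, using the same action and distribution. Any penalty cancels, and the expected rewards differ by at most $x$. For each kernel, the observations can be coupled to agree with probability at least $e^{-x}$. By \eqref{eq:birkhoff},
\[
\omega(x)\le x+(1-e^{-x})D+\beta e^{-x}\omega(\tau x).
\]
On iterating, the remainder vanishes because $\beta<1$ and the coefficients of $D$ telescope. This gives
\begin{equation}\label{eq:omega}
\omega(x)\le\frac{x}{1-\tau}+\big(1-e^{-x/(1-\tau)}\big)D .
\end{equation}
For an arbitrary pair, the rewards differ by at most 1 and the observations can be coupled to agree with probability at least $\kappa$. Thus $D\le1+\kappa\,\omega(x_0)+(1-\kappa)D$. Together with \eqref{eq:omega},
\[
D\le e^{x_0/(1-\tau)}\Big(\frac1\kappa+\frac{x_0}{1-\tau}\Big),\qquad \omega(x)\le\frac{1+D}{1-\tau}\,x .
\]
Finally, the conditionals of $w$ and $w'$ given any $z$ are within distance $2\|w-w'\|_1/\kappa$. Hence $|F_t(w)-F_t(w')|\le D\|w-w'\|_1+\omega(2\|w-w'\|_1/\kappa)$, which proves (b).
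\end{proof}

\section{Proofs of Theorems \ref{thm:square}, \ref{thm:order} and \ref{thm:penalty}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Nature can use $\bar\theta$, so $\Vs$ is at most the nominal optimal value. A nominally optimal policy loses at most $L$ against any $\gamma$, as one sees by comparing the switches $\sigma\equiv0$ and $\sigma\equiv1$. Hence $G\le L$, which settles the case $L>1/30$. Assume now that $L\le1/30$.

\emph{Step 1: a telescoping identity.} Fix $\gamma$ and a policy $\pi$ without side information. Write $\E_\sigma$ for expectation under a switch, and $\E_0$, $\E_1$ for the constant switches. Under $\E_0$, the conditional expectation of $r^N$ at the start of a period depends only on the DM's history and the state. Call it $U$. At a node $v$ with history $h$, action $a$, state $s$ and distribution $\mu$, define
\[
g(v)=\sum_{s',z}\big(\E_\mu p_s(s',z)-\bar p_{as}(s',z)\big)\,U\big((h,a,z),s'\big).
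\]
Since $U$ is bounded and $\E N<\infty$, telescoping gives
\begin{equation}\label{eq:telescope}
\E_\sigma[r^N\mid v]-\E_0[r^N\mid v]=\E_\sigma\Big[\sum_{v'\succeq v}\sigma(v')g(v')\Bigm| v\Big],
\end{equation}
where the sum is over the nodes visited from $v$ onward. The left side is at most $L$ in absolute value. Switching only at $v$ shows that $|g(v)|\le L$.

Let $A$ be the sum of $g$ over all visited nodes. Then $J(\pi,\gamma)=\E_0r^N+\E_1A$.

Under $\E_0$, the probability of a record is a factor that does not involve the drawn kernels times a factor that does not involve the states. Kernels and states are thus conditionally independent given the actions and observations. Let $\theta(h,a)$ be the conditional mean of the drawn kernel under $\E_0$ given $(h,a)$, chosen arbitrarily in $\cP_a$ if $(h,a)$ has probability zero. By convexity, $\theta$ is a plan. The contribution of period $t$ to $\E_0A$ is $J(\pi,\theta^{(t)})-J(\pi,\bar\theta)$. Therefore
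\begin{equation}\label{eq:error}
J(\pi,\gamma)-\Jl(\pi,\theta)=\E_1A-\E_0A .
\end{equation}
If $\gamma$ is a plan, we may take $\theta=\gamma$.

\emph{Step 2: the error \eqref{eq:error} is at most $15L^2$ in absolute value.} This is clear if $L=0$. Otherwise, let $A^+$ be the sum of the positive parts $g^+(v)$ over the visited nodes, and let $M=3L/(1-L)$. Mark each visited node $v$ independently with probability $g^+(v)/M$. The expected number of marks is $\E_\sigma A^+/M$.

Call nodes and terminal records \emph{positions}. For a bounded function $\phi$ of positions, let $(T_\sigma\phi)(v)$ be the expected value of $\phi$ at the position following the first marked node from $v$ onward. The value is taken to be zero if there is no such node. Then $(T_\sigma^k1)(v)$ is the probability of at least $k$ marks.

If $0\le\phi\le1$, averaging over the marks expresses $(T_\sigma\phi)(v)$ as the expectation of a $[0,1]$-valued function of the record. This function does not depend on $\sigma$, so
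\begin{equation}\label{eq:T}
|T_\sigma\phi-T_{\sigma'}\phi|\le L\qquad\text{for all switches }\sigma,\sigma'.
\end{equation}
Let $\sigma^+$ equal 1 exactly where $g>0$. By \eqref{eq:telescope}, the expected number of marks from any node under $\sigma^+$ is at most $L/M$. Hence $T_{\sigma^+}1\le L/M$, and \eqref{eq:T} gives
\[
T_\sigma1\le m:=L+\frac LM=1-\frac23(1-L)\qquad\text{for every }\sigma .
\]
From $T_1^k-T_0^k=\sum_{j=0}^{k-1}T_1^j(T_1-T_0)T_0^{k-1-j}$ and \eqref{eq:T}, we obtain $|T_1^k1-T_0^k1|\le kLm^{k-1}$. The law of the first position does not depend on the switch. Summing over $k\ge1$ thus yields
\[
|\E_1A^+-\E_0A^+|\le\frac{ML}{(1-m)^2}=\frac{27L^2}{4(1-L)^3}\le\frac{15}2L^2 .
\]
The same argument applies to the negative parts, which proves the claim.

\emph{Step 3: conclusion.} For every $\gamma$, Steps 1 and 2 give a plan $\theta$ with
\[
J(\pi^*,\gamma)\ge\Jl(\pi^*,\theta)-15L^2\ge\Vl-15L^2 .
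\]
Against the plan $\theta^*$, side information is a function of the DM's history. Hence $\Vs\le\sup_\pi J(\pi,\theta^*)\le\Vl+15L^2$, where $\pi$ ranges over policies without side information.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
If $\rho\equiv0$, Propositions~\ref{prop:zero} and~\ref{prop:rho} give $G=0$. Assume $\rho(1/2)>0$. The constants $C_1,C_2,\dots$ depend only on $\kappa$, $\mathcal E$ and the norm.

\emph{Upper bound.} We bound $\E e_t$ in Proposition~\ref{prop:compare}. If the kernel of $a^t$ is known, then $e_t=0$. Otherwise, Lemma~\ref{lem:stable}(b) and the minimax theorem give
\begin{align}
e_t&\le\Lambda\min_{m\in\cP_{a^t}}\|b^tm-w^t\|_1
=\Lambda\max_{\|\alpha\|_\infty\le1}\ \min_{m\in\cP_{a^t}}\alpha^\top(b^tm-w^t)\nonumber\\
&\le\Lambda c\max_{\|\alpha\|_\infty\le1}\big\{f_\alpha(b^t)-\E[f_\alpha(y^t)\mid h^t]\big\}.\label{eq:jensen}
\end{align}
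In the last step we used that the mean of $p^t$, given nature's information, lies in $\cP_{a^t}$. The nominal terms cancel because $\E[y^t\mid h^t]=b^t$.

Write $y^t=b^t\odot(1+u^t)$, with $u^t=0$ off the support of $b^t$. Fix $\alpha$, let $\xi$ attain $f_\alpha(b^t)$, and put $B(y)=\alpha^\top(y\xi)-f_\alpha(y)\ge0$. The expression in braces in \eqref{eq:jensen} equals $\E[B(y^t)\mid h^t]$. If $\|u^t\|_\infty\le1/2$, then
\[
B(y^t)\le B(y^t)+B(2b^t-y^t)\le2\rho(\|u^t\|_\infty).
\]
If $\|u^t\|_\infty>1/2$, then $B(y^t)\le C_1\rho(1/2)$, because $B$ is uniformly bounded. The definition of $\Psi_q$ and the monotonicity of $\rho$ give $\rho(x)\le\Psi_q(c)(1+(x/c)^{\bar q})$ on $[0,1/2]$. Hence
\begin{equation}\label{eq:et}
\E e_t\le C_2\,c\,\Psi_q(c)\Big(1+c^{-\bar q}\,\E\|u^t\|_\infty^{\bar q}\Big).
\end{equation}

Let $\hat y^t$ be the filter computed with the nominal kernels. It is a function of $h^t$. By Lemma~\ref{lem:stable}(a),
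\[
e^{-X_t}\hat y^t\le y^t\le e^{X_t}\hat y^t,\qquad X_t\le\bar X:=\frac2{\kappa(1-\tau)} .
\]
Entrywise, it follows that $|y^t-\hat y^t|\le C_3X_t\hat y^t$. Taking conditional expectations gives $|b^t-\hat y^t|\le C_3\E[X_t\mid h^t]\hat y^t$ and $b^t\ge e^{-\bar X}\hat y^t$. Thus
\[
\|u^t\|_\infty\le C_4\big(X_t+\E[X_t\mid h^t]\big).
\]
By \eqref{eq:moment} and Minkowski's inequality, $(\E X_t^{\bar q})^{1/\bar q}\le c\bar X$. By Jensen's inequality, the same bound holds for $\E[X_t\mid h^t]$. So \eqref{eq:et} gives $\E e_t\le C_5\,c\,\Psi_q(c)$, and Proposition~\ref{prop:compare} completes the upper bound.

\emph{Lower bound.} Choose $\xi^\circ\in\mathcal E$ of norm one, and $s_0,z_0$ such that $\zeta=\xi^\circ_{s_0}(\cdot,z_0)\ne0$. Choose a belief $\nu$ with entries at least $1/(2|\cS|)$ that is not parallel to $\zeta$. Then there is $\varepsilon\in[-\frac12,\frac12]^{\cS}$ with
\[
\nu^\top\varepsilon=0,\qquad \eta:=\zeta^\top\varepsilon\in(0,1].
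\]
These choices depend only on $\mathcal E$ and the norm. The nominal kernel $\bar p_s(s',z)=\nu_{s'}/|\cZ|$ has entries at least $2\kappa$. Let $\cD$ be its ambiguity set \eqref{eq:moment}, with set of means $\cP$.

If $q\le2$, fix any $\delta\in[c,\kappa]$; if $q>2$, let $\delta=c$. Let $(\alpha,b,\eta\delta v)$ attain $\rho(\eta\delta)$, so that $\|v\|_\infty\le1$ and $b^\top v=0$. The model starts in $s_0$, has actions $a=\pm1$, and repeats the following four periods.
\begin{enumerate}
\item The reward is 0 and the ambiguity set is $\cD$.
\item The reward is $\frac12+a\varepsilon_s$. From state $s$, the next state has distribution $b\odot(1+\varepsilon_sv)$, and the observation is constant.
\item The reward is 0 and the ambiguity set is $\cD$.
\item The reward is $(1+\alpha(s,z))/2$, where $z$ is the latest observation. The next state is $s_0$, and the observation is constant.
\end{enumerate}
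The known kernels are $\frac13$-mixing, so the model belongs to $\mathcal M_q(c)$.

Let $x$ be the conditional mean of $\varepsilon_s$ in period 2, given the kernel and observation of period 1. Nature's belief in period 3 is $b\odot(1+xv)$. The least expected reward in period 4 that it can enforce is
\[
H(x)=\frac12+\frac12\min_{p\in\cP}\alpha^\top\big((b\odot(1+xv))\,p\big).
\]
The function $H$ is concave and $\frac12$-Lipschitz on $[-\frac12,\frac12]$, and
\begin{equation}\label{eq:H}
H(0)-\tfrac12H(\eta\delta)-\tfrac12H(-\eta\delta)=\tfrac c2\,\rho(\eta\delta).
\end{equation}

With side information, the DM plays the sign of $x$. Her expected discounted reward in each cycle is at least
\[
\E\big[\beta(\tfrac12+|x|)+\beta^3H(x)\big]\ge\tfrac\beta2+\beta^3H(0).
\]

Without side information, let nature draw $\bar p\pm\delta\xi^\circ$ in period 1 with probability $\frac12(c/\delta)^{\bar q}$ each, and $\bar p$ otherwise, independently across cycles. This distribution belongs to $\cD$. In period 3, nature plays a kernel attaining $H(x)$. The DM's posterior in period 2 is always $\nu$. Her expected reward in that period is therefore $\frac12$, and $\E x=0$.

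Let $R(x)\ge0$ be the gap between a supporting line of $H$ at zero and $H(x)$. Then $R$ is convex, $R(0)=0$, and $\E H(x)=H(0)-\E R(x)$. Given the kernel $\bar p\pm\delta\xi^\circ$, the observation $z_0$ has some probability $m_\pm\in(0,1]$ and leads to $x=\pm\eta\delta/m_\pm$. By convexity, $m_\pm R(\pm\eta\delta/m_\pm)\ge R(\pm\eta\delta)$. With \eqref{eq:H},
\[
\E R(x)\ge(c/\delta)^{\bar q}\,\frac{R(\eta\delta)+R(-\eta\delta)}2=\frac c2\,(c/\delta)^{\bar q}\rho(\eta\delta).
\]
Sum over the cycles, and use $(1-\beta)/(1-\beta^4)\ge\frac14$ and Proposition~\ref{prop:rho}. This gives
\begin{equation}\label{eq:lower}
G\ge\frac{\beta^3}8\,c\,(c/\delta)^{\bar q}\rho(\eta\delta)\ge\frac{\beta^3\eta^2}{72}\,c\,(c/\delta)^{\bar q}\rho(\delta).
\end{equation}
If $q>2$, Proposition~\ref{prop:rho} gives $\Psi_q(c)\le9\rho(c)$, and we are done. If $q\le2$, it gives
\[
(c/x)^{\bar q}\rho(x)\le\frac9{4\kappa^2}\,(c/\kappa)^{\bar q}\rho(\kappa)\qquad\text{for }\kappa\le x\le\tfrac12 .
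\]
Maximizing \eqref{eq:lower} over $\delta\in[c,\kappa]$ then proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Fix a finite mixture $\gamma$, and define $\pi_\gamma$ from the penalized Bellman equation. Let $m^t=\E[p^t\mid h^t]\in\cP_{a^t}$ and $v_t=\E\|p^t-m^t\|_2^2$. The expected penalty of $p^t$ exceeds that of $m^t$ by $\lambda v_t$.

Use the point mass at $m^t$ in the Bellman equation and sum as in Proposition~\ref{prop:compare}. If the kernel of $a^t$ is known, then $w^t=b^tm^t$; otherwise Lemma~\ref{lem:stable}(b) applies. We obtain
\begin{equation}\label{eq:pen}
J(\pi_\gamma,\gamma)\ge\Vs+(1-\beta)\sum_{t\ge1}\beta^{t-1}\big(\lambda v_t-\Lambda\,\E\|w^t-b^tm^t\|_1\big).
\end{equation}
Let $\hat y^t$ be the filter computed with $m^1,\dots,m^{t-1}$. It is a function of $h^t$, so
\[
w^t-b^tm^t=\E\big[(y^t-\hat y^t)(p^t-m^t)\mid h^t\big].
\]
Each row of $p^t-m^t$ has $\ell_1$-norm at most $\|p^t-m^t\|_2/\kappa$, since $|\cS||\cZ|\le1/\kappa$. Lemma~\ref{lem:stable}(a) gives $\|y^t-\hat y^t\|_1\le2X_t$. Bounding each product of two norms by half the sum of their squares,
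\[
\E\|w^t-b^tm^t\|_1\le\frac2{\kappa^2}\sum_{j<t}\tau^{t-1-j}(v_j+v_t).
\]
Since $\beta^{t-1}\le\beta^{j-1}$ for $j<t$,
\[
\sum_{t\ge1}\beta^{t-1}\E\|w^t-b^tm^t\|_1\le\frac4{\kappa^2(1-\tau)}\sum_{t\ge1}\beta^{t-1}v_t .
\]
Set $\lambda_0=4\Lambda/(\kappa^2(1-\tau))$. For $\lambda\ge\lambda_0$, inequality \eqref{eq:pen} gives $J(\pi_\gamma,\gamma)\ge\Vs$ for every $\gamma$. The penalized rewards are bounded, so the minimax argument in Proposition~\ref{prop:compare} yields $\Vn\ge\Vs$.
\end{proof}

\end{document}
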